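\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sh}{\widehat{S_P}}
\newcommand{\Mo}{M^{\omega}_P}
\newcommand{\prog}[1]{\par\medskip\noindent #1\par\medskip\noindent\ignorespaces}

\title{Limit Substitutions: a Direct Proof of Soundness for\\
Structural Resolution in Horn Clause Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural resolution (S-resolution) is a method of proof search for Horn
clauses that keeps matching apart from unification. Komendantskaya, Johann and
Schmidt state that it is coinductively sound for observationally productive
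programs: if the chosen subgoals of an S-derivation neither fail nor wait
forever, then the infinite term it computes lies in the greatest complete
Herbrand model. Their argument translates the derivation into an SLD-derivation
and then invokes the classical soundness theorem for SLD-computations at
infinity.

We give a short direct proof. Every sequence of substitutions has a ground
limit, and the limits of the chosen subgoals form a coinductive invariant. The
proof needs no translation, no compactness argument and no productivity
assumption.

We also show that the accompanying equivalence between S-computations and
SLD-computations at infinity is false as printed. We prove it with two
corrections: coinductive subgoals may succeed in finitely many steps, and all
transitions take place within one proof tree. The second restriction holds
automatically for non-overlapping programs.
\end{abstract}

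\section{Introduction}

\subsection{Infinite Derivations and Their Models}

A logic program $P$ has two standard meanings. Its least Herbrand model $M_P$
collects the finite ground atoms that have finite proofs. Its greatest complete
Herbrand model $\Mo$ admits infinite atoms and infinite proofs as well, and is
the natural place to look for the result of a derivation that runs forever.

\begin{example}\label{ex:ones}
Let $Q_1$ be the program
\prog{0. $\mathtt{ones(cons(1,X)) \gets any(Y),\ ones(X)}$\\
      1. $\mathtt{any(Y) \gets}$}
The partial answers to the query $\mathtt{ones(X)}$ converge to
$\mathtt{ones(cons(1,cons(1,\ldots)))}$. No finite stage of the derivation is a
proof of this term, since one subgoal is always pending. Moreover, the subgoals
$\mathtt{any(Y)}$ never become ground.
\end{example}

For SLD-resolution, the passage from a derivation to the model is classical.
The set $C_P$ of infinite ground terms that are limits of fair SLD-derivations
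is contained in $\Mo$~\cite{EA85,Llo87}. The textbook proof uses compactness of
the space of terms to show that the greatest fixed point of the immediate
consequence operator is reached in $\omega$ steps.

\subsection{A Detour through SLD-Resolution?}

S-resolution~\cite{JKK15} works with \emph{rewriting trees}, which record
everything that can be derived from a query by matching. It uses unification
only to pass from one tree to the next. Komendantskaya, Johann and
Schmidt~\cite{KJS} define the set $\Sh$ of terms that are \emph{S-computable at
infinity}. Their main result is that $\Sh\subseteq\Mo$ whenever $P$ is
\emph{observationally productive}, that is, whenever resolution by matching
alone terminates. They obtain it from the chain
\[
\Sh \;=\; C_P \;\subseteq\; \Mo .
\]
This route depends on the classical theorem and on a translation between two
kinds of derivation. The translation is not always possible, because a rewriting
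tree holds several alternative proofs at once, and each may contribute bindings
to the answer.

\medskip\noindent
\emph{Question: Can a proof of the computed term be read directly off the
rewriting trees?}

\subsection{Limits for Soundness}

It can. A substitution never erases a function symbol, so each atom in a
rewriting tree grows towards a limit. Positions that hold variables forever can
all be filled with one constant. The limit of successive instances of a clause
is then a ground instance of that clause, and soundness follows by coinduction.
Our results hold for all programs, productive or not.

\begin{itemize}
\item S-computations at infinity, whose chosen subgoals must all eventually be
resolved, are sound for $\Mo$ under any division of the predicates into
inductive and coinductive ones (Theorem~\ref{thm:main}). This contains the
soundness theorem~\cite[Corollary~4.9]{KJS}.
\item A term is SLD-computable at infinity from a query exactly when it has a
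\emph{focused} S-computation from that query, meaning one whose transitions stay
within a single proof tree (Theorem~\ref{thm:sld}). Here, unlike in~\cite{KJS},
coinductive subgoals are allowed to succeed finitely.
\item Neither change can be omitted, even for productive programs
(Examples~\ref{ex:focus} and~\ref{ex:finite}). Thus the
equivalence~\cite[Proposition~4.7]{KJS} is false as printed, and we prove it
only in this corrected form.
\end{itemize}

\subsection{Paper overview}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:trees} recalls
rewriting trees and treats the inductive case. Section~\ref{sec:coind} proves
coinductive soundness and then compares S-resolution with SLD-resolution.
Section~\ref{sec:concl} discusses earlier work. The whole proof of coinductive
soundness consists of Lemma~\ref{lem:persist}, Lemma~\ref{lem:limit} and the
proof of Theorem~\ref{thm:main}. It relies on no cited result.

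\section{Preliminaries}\label{sec:prelim}

\subsection{Terms, Substitutions, Clauses}

As in~\cite{KJS}, the signature $\Sigma$ contains a constant; we fix one and
call it $c$. A \emph{term} is a finite or infinite tree labelled by symbols of
$\Sigma$ and by variables. A position labelled $f$ has as many children as the
arity of $f$, and a position labelled by a variable has none. A term without
variables is \emph{ground}. An \emph{atom} is a term whose top symbol is a
predicate, and a \emph{query} is a finite atom. We write $f^\omega$ for
$f(f(\ldots))$. A sequence of terms $s_k$ \emph{converges} to $t$ if, for each
$n$, all but finitely many $s_k$ agree with $t$ down to depth $n$.

Substitutions map variables to finite terms, except that a \emph{grounding
substitution} maps every variable to a ground term, finite or infinite. The
composite $\theta\sigma$ applies $\sigma$ first. Most general unifiers (mgus)
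are computed with the occurs check. They are idempotent and involve only
variables of the terms being unified.

A program $P$ is a finite list of clauses $P(i)$, each of the form
$A\gets B_0,\ldots,B_{n-1}$ with finite atoms. A variable of a clause is
\emph{existential} if it does not occur in the head $A$.

\subsection{Big-step Semantics}

A set $I$ of ground terms is \emph{closed backward} if each of its elements is
the head of a ground instance of a clause of $P$ whose body lies in $I$. The
\emph{greatest complete Herbrand model} $\Mo$ is the largest such set, namely
the union of all of them. The \emph{least Herbrand model} $M_P$ is the smallest
set that contains the head of a finite ground instance of a clause whenever it
contains the body.

\subsection{Small-step Semantics}

An \emph{SLD-derivation} from a query $t'$ starts with the goal $[t']$. A step
selects an atom of the goal and unifies it with the head of a fresh copy of a
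clause. It replaces the atom by the body and applies the mgu to the resulting
goal. The \emph{answers} are the successive instances of $t'$ under these mgus.
An infinite derivation is \emph{fair} if every atom occurrence in every goal is
eventually selected, possibly after further instantiation.

An infinite ground term is \emph{SLD-computable at infinity} from $t'$ if the
answers of some infinite fair SLD-derivation from $t'$ converge to it. The set
of such terms, over all queries, is $C_P$.

\section{Rewriting Trees and Inductive Soundness}\label{sec:trees}

\subsection{Rewriting Trees}

Fix $P$ and a query $t'$. The nodes of our trees are words of natural numbers,
called \emph{addresses}. The root has the single child $0$, which is an
\emph{and-address}. An and-address $u$ has a child $ui$, an \emph{or-address},
for each clause $P(i)$. The or-address $ui$ has a child $uij$, again an
and-address, for each body atom $B_j$ of $P(i)$.

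To each or-address $w=ui$ we attach a copy $C_w$ of $P(i)$, with head $H_w$.
These copies share no variables with each other or with $t'$. Naming
existential variables by their address is the convention of~\cite{JKK15}.

\begin{definition}\label{def:tree}
For a substitution $\sigma$, the \emph{rewriting tree}
$T^\sigma=\mathsf{rew}(P,{?}\gets t',\sigma)$ has root label
${?}\gets\sigma(t')$, and $T^\sigma(0)=\sigma(t')$. If $u$ is an and-node of
$T^\sigma$, then each child $w$ of $u$ is a node of one of two kinds.
\begin{enumerate}
\item If $T^\sigma(u)$ is an instance of $H_w$, then $w$ is a \emph{clause
node}. Its label is the instance of $C_w$ that has head $T^\sigma(u)$ and
replaces each existential variable $Z$ by $\sigma(Z)$. Its children are
and-nodes, labelled by the body atoms of this instance.
\item Otherwise $w$ is a leaf, called a \emph{variable node}.
\end{enumerate}
A \emph{rewriting subtree} is obtained by descending from the root, keeping
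exactly one child of each and-node and all children of every other node.
\end{definition}

In~\cite{KJS}, $\sigma$ is idempotent and a clause node is labelled by applying
first the matcher and then $\sigma$. This gives the same tree, since an
idempotent $\sigma$ fixes every label. We need only the following part of the
substitution theorem of~\cite{JKK15}.

\begin{lemma}[Persistence]\label{lem:persist}
An and-node or clause node $v$ of $T^\sigma$ is a node of the same kind in
$T^{\theta\sigma}$, and $T^{\theta\sigma}(v)=\theta(T^\sigma(v))$.
\end{lemma}

\begin{proof}
This holds at $0$. Suppose that it holds at the parent $u$ of a clause node $w$.
Then $\theta(T^\sigma(w))$ is an instance of $C_w$ that has head
$T^{\theta\sigma}(u)$ and replaces each existential $Z$ by $\theta\sigma(Z)$. So
the claim holds at $w$ and at its children.
\end{proof}

\subsection{Transitions Between Rewriting Trees}

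\begin{definition}
A variable node $ui$ of $T^\sigma$ is \emph{open} if $T^\sigma(u)$ unifies with
a freshly renamed head of $P(i)$. If $\theta$ is an mgu, then
$T^\sigma\to T^{\theta\sigma}$ is a \emph{transition}, which \emph{expands} $ui$
with \emph{resolvent} $\theta$. An \emph{S-derivation} from $t'$ is a sequence of
transitions $T_0\to T_1\to\cdots$ with $T_0=T^{\mathit{id}}$.
\end{definition}

We write $\theta_1,\theta_2,\ldots$ for the resolvents and put
$\sigma_k=\theta_k\cdots\theta_1$, so that $T_k=T^{\sigma_k}$. The terms
$\sigma_k(t')$ are the \emph{answers}. By Lemma~\ref{lem:persist}, an expanded
node is a clause node of every later tree.

\subsection{Inductive Soundness of S-Resolution}

An \emph{S-refutation} is a finite S-derivation whose last tree has a finite
rewriting subtree without variable nodes. Its soundness proof is the standard
one, and shows the pattern we shall follow in the infinite case.

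\begin{proposition}
If $T_0\to\cdots\to T_n$ is an S-refutation from $t'$, then every finite ground
instance of $\sigma_n(t')$ is in $M_P$.
\end{proposition}

\begin{proof}
Write the instance as $\rho\sigma_n(t')$, where $\rho$ maps every variable to a
finite ground term. Under $\rho$, each clause node of the subtree becomes a
finite ground instance of a clause. By induction from the leaves,
$\rho(T_n(u))\in M_P$ for each and-node $u$ of the subtree. Take $u=0$.
\end{proof}

\section{Coinductive Soundness of Structural Resolution}\label{sec:coind}

\subsection{S-Computations at Infinity}\label{sec:def}

A \emph{typing function} marks each symbol as inductive or coinductive. A
variable node takes the mark of the predicate of its parent.

\begin{definition}\label{def:comp}
Fix a typing function and an infinite ground term $t$. An \emph{S-computation}
of $t$ from $t'$ consists of an infinite S-derivation from $t'$ whose answers
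converge to $t$, an infinite set $J\subseteq\mathbb N$, and a \emph{chosen}
rewriting subtree $T'_k$ of $T_k$ for each $k\in J$, such that for all $k\in J$:
\begin{itemize}
\item[(i)] $T'_k$ has a variable node, and all its variable nodes are open and
coinductive;
\item[(ii)] each variable node of $T'_k$ is a clause node of $T'_m$ for some
$m>k$ in $J$.
\end{itemize}
The set $\Sh$ consists of the terms that have an S-computation for some query
and some typing function.
\end{definition}

The definition displayed in~\cite[Definition~4.3]{KJS} must be read together
with the discussion that follows it. That discussion requires inductive subgoals
to succeed and coinductive nodes actually to be expanded. So read, it asks for
observational productivity, for (i), and for the following in place of (ii):
\begin{itemize}
\item[(ii$^*$)] each variable node of $T'_k$ has a proper descendant that is an
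open coinductive variable node of $T'_m$ for some $m>k$ in $J$.
\end{itemize}
An or-node with a proper descendant is a clause node, so (ii$^*$) implies (ii).
\emph{Every S-computation in the sense of~\cite{KJS} is therefore one in our
sense.} The next example shows that soundness would fail without either of the
two requirements taken from the discussion.

\begin{example}
The productive program $Q_2$ given by
\prog{0. $\mathtt{p(f(X)) \gets p(X),\ q(Y)}$\\
      1. $\mathtt{q(c) \gets r}$}
has an empty greatest complete Herbrand model. Yet if we start from
$\mathtt{p(X)}$ and expand only children of $\mathtt p$-atoms, the answers
converge to $\mathtt{p(f^\omega)}$. If failed inductive leaves were allowed, we
could mark $\mathtt q$ inductive and choose clause~0 below each $\mathtt q$-atom.
If ``proper'' were dropped from (ii$^*$), we could mark $\mathtt q$ coinductive,
choose clause~1, and leave these nodes open forever.
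\end{example}

\subsection{Soundness of S-Computations at Infinity}

An infinite derivation has no last tree to which a grounding substitution could
be applied. We use instead one grounding substitution $\rho_k$ for each stage.
It plays the role of the infinite composite $\cdots\theta_{k+2}\theta_{k+1}$.

\begin{lemma}[Limit substitutions]\label{lem:limit}
For any substitutions $\theta_1,\theta_2,\ldots$ there are grounding
substitutions $\rho_0,\rho_1,\ldots$ such that
\begin{enumerate}
\item[(a)] $\rho_k=\rho_{k+1}\theta_{k+1}$ for all $k$;
\item[(b)] if $s$ is finite and the terms $\theta_m\cdots\theta_1(s)$ converge
to a ground term $t$, then $\rho_0(s)=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite term $s$, consider the sequence
\[
s,\quad \theta_{k+1}(s),\quad \theta_{k+2}\theta_{k+1}(s),\quad\ldots
\]
Along it, positions never disappear and symbols of $\Sigma$ never change. Let
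$\rho_k(s)$ have all the positions that occur in the sequence. Label each with
the symbol of $\Sigma$ that it eventually carries, or with $c$ if it only ever
carries variables. A position of the latter kind has no children, so $\rho_k(s)$
is a ground term. The construction gives
$\rho_k(f(s_1,\ldots,s_n))=f(\rho_k(s_1),\ldots,\rho_k(s_n))$, so $\rho_k$ is a
grounding substitution.

Dropping the first term of the sequence does not affect the result, which
proves (a). In (b), every position of $t$ eventually carries its label from $t$.
So $\rho_0(s)$ agrees with $t$ at all positions of $t$, and the arities leave
room for no others.
\end{proof}

\begin{theorem}[Coinductive soundness]\label{thm:main}
For every program $P$, every term with an S-computation in the sense of
Definition~\ref{def:comp} lies in the greatest complete Herbrand model:
$\Sh\subseteq\Mo$.
\end{theorem}

\begin{proof}
Given an S-computation of $t$ from $t'$, apply Lemma~\ref{lem:limit} to its
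resolvents. By part (a) and Lemma~\ref{lem:persist}, the ground term
\[
a_u=\rho_k(T_k(u))
\]
is the same for all $k$ such that $u$ is an and-node of $T_k$. By part (b),
$a_0=\rho_0(t')=t$. Thus $t$ belongs to
\[
I=\{\,a_u \mid u\text{ is an and-node of some chosen subtree}\,\}.
\]
Let $u$ be an and-node of a chosen subtree, and let $w$ be its child there.
Either at once or by (ii), $w$ is a clause node of some chosen subtree $T'_m$.
Then $\rho_m(T_m(w))$ is a ground instance of a clause of $P$, with head $a_u$
and body atoms $a_{wj}$. These atoms are in $I$, because $T'_m$ contains all the
children $wj$ of $w$. So $I$ is closed backward, and $t\in I\subseteq\Mo$.
\end{proof}

The proof uses neither the typing nor condition (i), and it does not need the
chosen subtrees to extend one another.

\begin{example}
For $Q_1$, choose clause~0 below each $\mathtt{ones}$-atom and clause~1 below
each $\mathtt{any}$-atom. Then $I$ has two elements,
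$\mathtt{ones(cons(1,cons(1,\ldots)))}$ and $\mathtt{any}(c)$.
\end{example}

Soundness extends to the terms that~\cite{KJS} calls \emph{implied at infinity},
where we take one substitution to serve for all subgoals. A \emph{rewriting
step} replaces an atom $\mu(A)$ of a goal by $\mu(B_0),\ldots,\mu(B_{n-1})$, for
a clause $A\gets B_0,\ldots,B_{n-1}$.

\begin{corollary}
Suppose that a finite ground atom $s$ rewrites to $[s_1,\ldots,s_n]$, and that
one grounding substitution $\rho$ maps every $s_i$ into $\Sh$. Then $s\in\Mo$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, each $\rho(s_i)$ is in $\Mo$. So adding to $\Mo$ the
$\rho$-instances of all atoms in the rewriting sequence leaves it closed
backward. One of these is $\rho(s)=s$.
\end{proof}

\subsection{Relation to SLD-Computations at Infinity}

We turn to the equality $\Sh=C_P$, which the proof above has bypassed. Nothing
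in the definition of~\cite{KJS} confines transitions to the chosen subtrees, and
this makes $\Sh\subseteq C_P$ fail.

\begin{example}\label{ex:focus}
Consider the productive program $Q_3$, with all symbols coinductive:
\prog{0. $\mathtt{p(X,Y) \gets q(X)}$\\
      1. $\mathtt{p(X,Y) \gets r(Y)}$\\
      2. $\mathtt{q(f(X)) \gets q(X)}$\\
      3. $\mathtt{r(g(Y)) \gets r(Y)}$}
Every tree derived from $\mathtt{p(X,Y)}$ has two open nodes, one below clause~0
and one below clause~1. Expand the two sides alternately. The answers converge
to $t=\mathtt{p(f^\omega,g^\omega)}$, and the subtrees that choose clause~0 and
thereafter clause~2 satisfy (i) and (ii$^*$).

However, $t\notin C_{Q_3}$. By Lemma~\ref{lem:limit}(b), a query that computes
$t$ has $t$ as an instance. It is therefore of the form
$\mathtt{p}(\mathtt f^a(\mathtt X),\mathtt g^b(\mathtt Y))$ with distinct
variables $\mathtt X$ and $\mathtt Y$. The first SLD step discards one of the two
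arguments, and that argument of the answer never grows again.
\end{example}

The opposite inclusion fails if one insists on (ii$^*$).

\begin{example}\label{ex:finite}
Consider the productive program $Q_4$:
\prog{0. $\mathtt{p(s(X)) \gets q(X),\ p(X)}$\\
      1. $\mathtt{q(s(X)) \gets}$}
The leftmost SLD-derivation from $\mathtt{p(X)}$ is fair and computes
$\mathtt{p(s^\omega)}$. In any S-derivation converging to this term, all late
answers have the form $\mathtt p(\mathtt s^n(\mathtt X))$ with $n\ge1$. A subtree
satisfying (i) must choose clause~0 below $\mathtt p$-atoms and clause~1 below
$\mathtt q$-atoms. It therefore contains the variable node for clause~1 below
$\mathtt{q(X)}$. This node never acquires a child, so (ii$^*$) fails under every
typing.
\end{example}

These are the only two obstacles. Condition (ii) removes the second, and the
following notion removes the first.

\begin{definition}
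An S-computation is \emph{focused} if its chosen subtrees, viewed as sets of
addresses, form an increasing sequence whose union contains every expanded node.
\end{definition}

To compare the two kinds of derivation, we give addresses to the atoms of an
SLD-derivation. The query has address $0$. The \emph{step at $w=ui$} resolves
the atom at $u$ with $C_w$, and the new atoms have the addresses $wj$. The step
is \emph{matching} if the selected atom is an instance of $H_w$, and
\emph{proper} otherwise. In a matching step we take the matcher as the mgu.

These choices lose nothing. By the standard variant theorem~\cite{LS91,Apt97},
changing the fresh copies and the mgus of an SLD-derivation changes each pair of
answer and goal only by a renaming, and this does not affect convergence to a
ground term. We also take $H_w$ to be the renamed head used by a transition at
$w$. This is harmless because no address is expanded twice, and
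Definition~\ref{def:tree} does not depend on the names of the variables of $H_w$.

\begin{lemma}\label{lem:sync}
The proper steps of a finite SLD-derivation $D$ from $t'$, with their mgus, form
an S-derivation with the same final answer. If $T^\sigma$ is its last tree, then
\begin{enumerate}
\item[(a)] the address of each step of $D$ is a clause node of $T^\sigma$, and
the atom at each address $u$ of the last goal is $T^\sigma(u)$;
\item[(b)] for a child $w$ of such a $u$, $D$ extends by a matching step at $w$
iff $w$ is a clause node of $T^\sigma$, and by a proper step at $w$ with mgu
$\theta$ iff $w$ can be expanded in $T^\sigma$ with resolvent $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from (a) and the definitions. We prove the rest by induction on
$D$, the empty derivation being clear. Extend $D$ by a step at $w=ui$ with mgu
$\theta$. The variables of $C_w$ do not occur in $D$, so $\sigma$ fixes them.

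If the step is matching, $\theta$ binds only variables of $H_w$. The answer and
the other atoms are unchanged, and $\theta(C_w)=T^\sigma(w)$.

If the step is proper, then $T^\sigma\to T^{\theta\sigma}$ is a transition by
(b). The answer and the other atoms are instantiated by $\theta$, as are the
labels by Lemma~\ref{lem:persist}. The clause $\theta(C_w)$ has head
$\theta(T^\sigma(u))=T^{\theta\sigma}(u)$ and replaces each existential $Z$ by
$\theta(Z)=\theta\sigma(Z)$. Hence $\theta(C_w)=T^{\theta\sigma}(w)$.

In both cases $w$ is now a clause node whose children carry the new atoms.
\end{proof}

\begin{theorem}\label{thm:sld}
For every program $P$, an infinite ground term $t$ is SLD-computable at infinity
from $t'$ if and only if, for some typing function, it has a focused
S-computation from $t'$ in the sense of Definition~\ref{def:comp}.
\end{theorem}

\begin{proof}
\emph{Deleting matching steps.} Let $D$ be a fair SLD-derivation computing $t$.
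By Lemma~\ref{lem:sync}, its proper steps form an S-derivation with the same
answers, up to repetition. This S-derivation is infinite, since each answer is
finite and $t$ is not.

Let $K$ consist of the root and the addresses of all atoms and steps of $D$.
Each or-address in $K$ has all its children in $K$. By fairness, each and-address
in $K$ has exactly one child in $K$. So the nodes of $T_k$ that lie in $K$ form a
rewriting subtree $T'_k$. These subtrees increase with $k$, and $T'_k$ contains
the variable node that is expanded next.

Take $J=\mathbb N$ and mark all symbols coinductive. Any variable node $w=ui$ of
$T'_k$ is the address of a step of $D$, so it is a clause node of a later $T'_m$.
This is (ii). It also shows that $T_m(u)$ is a common instance of $T_k(u)$ and
$H_w$, so that $w$ is open in $T_k$. This gives (i).

\emph{Inserting matching steps.} Conversely, take a focused S-computation of
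$t$, and let $K$ be the union of its chosen subtrees. Each and-address in $K$ has
exactly one child in $K$. By (ii), each or-address in $K$ has all its children in
$K$ and is a clause node of $T_k$ for all large $k$. Let $w_k\in K$ be the node
expanded by $T_k\to T_{k+1}$.

Build an SLD-derivation in rounds $k=0,1,\ldots$. In round $k$, go through the
finitely many clause nodes of $T_k$ that lie in $K$ and have length at most
$k+|w_k|$, shortest first. Make a step at each one not used before. Then make the
step at $w_k$ with mgu $\theta_{k+1}$.

Assume inductively that the proper steps before round $k$ are the first $k$
transitions. Then $w_k$ has not been used, by Lemma~\ref{lem:sync}(a). Each step
of the round finds its atom in the current goal, because the or-addresses above
it have been used and its siblings, being outside $K$, have not. By
Lemma~\ref{lem:sync}(b), all these steps are possible and only the last is
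proper, which continues the induction.

We obtain an infinite SLD-derivation with answers $\sigma_k(t')$. Every atom in
it has its address in $K$. The child of that address in $K$ is eventually a
clause node within the length bound, and so is used. Hence the derivation is fair
and computes $t$.
\end{proof}

Call $P$ \emph{non-overlapping} if the heads of distinct clauses, renamed apart,
never unify. The next corollary includes the classical inclusion
$C_P\subseteq\Mo$, which is now a consequence of our proof and not an ingredient.

\begin{corollary}
With $\Sh$ as in Definition~\ref{def:comp}, every program satisfies
$C_P\subseteq\Sh\subseteq\Mo$. If $P$ is non-overlapping, then every
S-computation is focused, and $C_P=\Sh$.
\end{corollary}

\begin{proof}
The inclusions follow from Theorems~\ref{thm:sld} and~\ref{thm:main}. Now let $P$
be non-overlapping. By Lemma~\ref{lem:persist}, at most one child of an and-node
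ever becomes a clause node in a given S-derivation. By (ii), every chosen subtree
picks that child. So $T'_k$ consists of those nodes of $T_k$ whose path from the
root uses only or-addresses that eventually become clause nodes. These sets
increase with $k$, and their union contains every expanded node.
\end{proof}

Lemma~\ref{lem:sync} also transfers inductive completeness from SLD-resolution.

\begin{corollary}
Every $t\in M_P$ has an S-refutation.
\end{corollary}

\begin{proof}
Every $t\in M_P$ has an SLD-derivation that ends in the empty goal~\cite{Llo87}.
By Lemma~\ref{lem:sync}, its proper steps form an S-derivation. In the last tree,
the root and the addresses of the atoms and steps form a finite rewriting subtree
without variable nodes.
\end{proof}

\section{Conclusions, Related Work, and Future Work}\label{sec:concl}

Coinductive soundness of S-resolution rests on two facts: the nodes of a
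rewriting tree persist under substitution, and any sequence of substitutions has
a ground limit. Observational productivity matters for computing with rewriting
trees, since it keeps them finite, but soundness does not depend on it.

The soundness statement and the notion of an S-computation are due to
Komendantskaya, Johann and Schmidt~\cite{KJS}. So is the idea of deleting
matching steps and marking all symbols coinductive, which we used in the first
half of Theorem~\ref{thm:sld}. Rewriting trees, the naming of variables by
addresses, and a stronger form of Lemma~\ref{lem:persist} come
from~\cite{JKK15}. Viewing an SLD-derivation as a schedule for building a tree of
clause copies is standard; see the skeletons of Deransart and
Ma{\l}uszy\'nski~\cite{DM93}.

The ingredients of our soundness proof also have precedents. Limits of growing
trees are basic to the theory of infinite terms~\cite{Cou83}. Collecting the
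atoms of a proof into a set that is closed backward is the usual coinduction
method~\cite{San12}, applied to Horn clauses in, for example,~\cite{BKL19}. The
closest argument we know is Li's soundness proof for S-resolution with loop
detection~\cite{Li17}. It applies to each goal the composite of all later
unifiers, and so uses the finite form of Lemma~\ref{lem:limit}(a). It treats
finite refutations and concludes by appeal to the soundness of coinductive
SLD-resolution. Our contribution is to form these composites along an infinite
derivation and to read the invariant directly off the rewriting trees.

Fair infinite SLD-derivations have been related to greatest fixed points
in~\cite{EA85,JS86,Llo87}, and by Jaume~\cite{Jau00} for derivations that compute
no infinite term. Fu and Komendantskaya~\cite{FK15} compare SLD-resolution with
S-resolution presented as a reduction system on goals, and obtain an equivalence
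for productive non-overlapping programs. Theorem~\ref{thm:sld} concerns rewriting
trees, and restricts the computation instead of the program.

Example~\ref{ex:focus} shows that S-resolution can soundly compute terms that no
fair SLD-derivation computes. It would be interesting to have a declarative
description of these terms.

\begin{thebibliography}{99}

\bibitem{Apt97} K.~R. Apt. \emph{From Logic Programming to Prolog}. Prentice
Hall, 1997.

\bibitem{BKL19} H.~Basold, E.~Komendantskaya and Y.~Li. Coinduction in uniform:
foundations for corecursive proof search with Horn clauses. In \emph{ESOP}, 2019.
arXiv:1811.07644.

\bibitem{Cou83} B.~Courcelle. Fundamental properties of infinite trees.
\emph{Theoretical Computer Science} 25(2):95--169, 1983.

\bibitem{DM93} P.~Deransart and J.~Ma{\l}uszy\'nski. \emph{A Grammatical View of
Logic Programming}. MIT Press, 1993.

\bibitem{EA85} M.~H. van Emden and M.~A. Nait Abdallah. Top-down semantics of
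fair computations of logic programs. \emph{Journal of Logic Programming}
2(1):67--75, 1985.

\bibitem{FK15} P.~Fu and E.~Komendantskaya. A type-theoretic approach to
structural resolution. arXiv:1506.06166, 2015.

\bibitem{JS86} J.~Jaffar and P.~J. Stuckey. Semantics of infinite tree logic
programming. \emph{Theoretical Computer Science} 46:141--158, 1986.

\bibitem{Jau00} M.~Jaume. Logic programming and co-inductive definitions. In
\emph{CSL}, 2000.

\bibitem{JKK15} P.~Johann, E.~Komendantskaya and V.~Komendantskiy. Structural
resolution for logic programming. In \emph{Technical Communications of ICLP},
2015. arXiv:1507.06010.

\bibitem{KJS} E.~Komendantskaya, P.~Johann and M.~Schmidt. Structural resolution:
a framework for coinductive proof search and proof construction in Horn clause
logic. arXiv:1511.07865, first posted 2015.

\bibitem{Li17} Y.~Li. Structural resolution with co-inductive loop detection.
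arXiv:1703.08336, 2017.

\bibitem{Llo87} J.~W. Lloyd. \emph{Foundations of Logic Programming}, second
edition. Springer, 1987.

\bibitem{LS91} J.~W. Lloyd and J.~C. Shepherdson. Partial evaluation in logic
programming. \emph{Journal of Logic Programming} 11:217--242, 1991.

\bibitem{San12} D.~Sangiorgi. \emph{Introduction to Bisimulation and
Coinduction}. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
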